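\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MAJ}{\mathsf{MAJ}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\ACC}{\mathsf{ACC}^0}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\gap}{gap}

\title{Depth Separation in Neural Networks:\\
A Converse to the Circuit Barrier and a Hierarchy at Its Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does every additional layer let ReLU networks of polynomial size approximate new well-behaved functions? Vardi and Shamir showed that a positive answer at depth $4$ or more requires new circuit lower bounds. We prove that the question is equivalent to a circuit question: all adjacent depths are separated, by Lipschitz functions under the uniform distribution, if and only if the depth hierarchy of $\TC$ is infinite. For polynomially bounded weights the two hierarchies interleave, one layer apart. The proof exhibits an explicit function of depth $k+1$ such that any inverse-polynomial advantage in approximating it at depth $k$ collapses all of $\TC$. We also prove an unconditional hierarchy under the uniform distribution. For every $k$, some $1$-Lipschitz network of depth $k+1$, width $d$ and bounded weights forces error $d^{-O(1)}$ on every polynomial-width network of depth $k$, with an exponent that depends on the width. Finally, we extend the barrier to depth $3$, where a separation larger than quasi-polynomial would prove that Majority is not in $\ACC$.
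\end{abstract}

\section{Introduction}

A central aim of the theory of deep learning is to explain what depth is for. The cleanest explanation would be a \emph{depth separation}: a function on $\R^d$ that networks of depth $k+1$ approximate with $\poly(d)$ neurons, while networks of depth $k$ cannot. To say something about learning, the example should be reasonable. Its values, its inputs and the inverse of the required accuracy should be polynomially bounded, and the input distribution should not hide its structure at exponentially small scales. We call this the \emph{regular} setting.

In the regular setting such a separation is known for $k=2$ \citep{eldan,daniely} and for no larger $k$. \citet{vs} gave a reason. They proved that a regular separation between depth $k\ge4$ and any larger constant depth yields a function in $\TC$ that has no polynomial-size threshold circuits of depth $k-2$, which is a long-standing open problem. Recently, \citet{safran} separated all adjacent depths by leaving the regular setting, using distributions whose support is not polynomially bounded.

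Three questions remain. First, are circuit lower bounds the only obstacle? Circuit lower bounds concern worst-case Boolean inputs, whereas we want a lower bound on the average error under a natural distribution. Second, how close to the regular setting can an unconditional hierarchy come? Third, what happens at depth $3$, which the barrier does not cover? We give a theorem for each.

\subsection*{Main Result 1: The Barrier Has a Converse}

Let $\MAJ_k$ be the class of functions computed by depth-$k$ threshold circuits of polynomial size and polynomial weights. Let $\Sep_k$ be the statement that some regular function can be approximated at constant depth, but not by depth-$k$ networks of polynomial width and polynomial weights. We prove that for every $k\ge2$,
\begin{equation}\label{eq:interleave}
\Sep_{k+1}\quad\Longrightarrow\quad \MAJ_k\ne\MAJ_{k+1}\quad\Longrightarrow\quad \Sep_k~.
\end{equation}
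The first implication strengthens the known barrier by one circuit layer. The second is a converse, and it produces separations of the most desirable kind: between \emph{adjacent} depths and under the \emph{uniform} distribution. On a discrete grid the hard function is explicit, and depth $k$ does essentially no better on it than the zero function. For networks with unrestricted weights we deduce that all adjacent depths are separated if and only if the $\TC$ hierarchy is infinite.

\subsection*{Main Result 2: An Unconditional Hierarchy on the Cube}

For every $k$ we construct a $1$-Lipschitz function on $[-1,1]^d$, computed exactly at depth $k+1$ with width $d$ and weights in $[-2,2]$. Under the uniform distribution, depth-$k$ networks of width $s$ and arbitrary weights have squared error at least $\exp(-O(\log^2s/\log d))$ on it. Thus depth $k$ needs superpolynomial width to reach \emph{any} accuracy $d^{-\omega(1)}$. All the regularity conditions on the function and the distribution hold. Only the accuracy lies outside the regular setting, and it may lie outside by an arbitrarily slowly growing exponent.

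\subsection*{Main Result 3: Barriers at Depth Three}

The known separations between depths $2$ and $3$ are exponential, and it is natural to hope for the same between depths $3$ and $4$. We show that such a result, or any regular separation larger than quasi-polynomial, would prove that Majority is not in $\ACC$. With unrestricted weights, even a superpolynomial separation would solve an open problem about linear combinations of threshold gates.

We do not obtain an unconditional separation at a fixed polynomial accuracy for any $k\ge3$. For $k\ge4$, by \eqref{eq:interleave}, that would separate $\MAJ_3$ from $\MAJ_4$. For $k=3$ and polynomial weights, a quasi-polynomial separation remains open and meets none of these barriers.

\subsection*{Related Work}

\textbf{Depth separation.}
\citet{telgarsky} separated constant from polynomial depth using highly oscillatory functions. \citet{yarotsky} and \citet{ss} showed that depth improves the dependence on the accuracy for smooth targets; there the deeper network also grows with the accuracy. \citet{km} proved tradeoffs at all depths for real-valued functions of Boolean inputs. The work closest to our second result is \citet{safran}, who obtains exponential lower bounds at constant error, under a distribution supported on exponentially many cubes. Our proof is in the same spirit, and removes one layer at a time by restricting to a small cube. The additional task is to keep the weights bounded and to give the cubes inverse-polynomial total volume.

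\textbf{Barriers.}
We build on \citet{vs} and use their simulation of networks by circuits. \citet{vrps} gave further barriers for efficiently computable Lipschitz functions. That the barrier misses depth $3$ was noted again by \citet{nn}. On the circuit side, $\MAJ_2\ne\MAJ_3$ is due to \citet{hajnal}, while the lower bounds for explicit functions against depth $3$ are small polynomials \citep{kw}.

\textbf{Randomized encodings.}
Our main tool is a perfect randomized encoding, in the tradition of \citet{kilian}, \citet{fkn}, \citet{ik} and \citet{aik}. Its ingredients are standard: additive secret sharing, a randomly shifted table, and conditional disclosure of secrets \citep{gikm}. \citet{cr} and \citet{cllo} used encodings of problems complete for classes such as $\mathsf{NC}^1$ to turn a small advantage into an approximate linear sum, and we use the same idea. What we need in addition is a decoder with no more nonlinear layers than the encoded circuit, together with an exactly uniform encoding.

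Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:results} states the theorems. Section~\ref{sec:ideas} outlines the arguments, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
We write $[z]_+=\max\{0,z\}$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the $L_2$ norm under the input distribution at hand, and $\cU$ is the uniform distribution on $[-1,1]^d$. Functions, distributions and networks are sequences indexed by the dimension $d$, which is assumed large. Depths are constants, and polynomials may depend on them.

\textbf{Neural networks.}
A network of depth $k$ consists of $k-1$ layers of ReLU neurons followed by an affine output. Its width is the size of its largest hidden layer. A network is \emph{light} if its width and the absolute values of all its weights and biases are at most $\poly(d)$.

\textbf{Threshold circuits.}
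A threshold gate computes $\one[\langle w,u\rangle+w_0>0]$ with integer weights. Circuits are layered. The class $\MAJ_k$ was defined above, and $\TC=\bigcup_k\MAJ_k$. If $\MAJ_k=\MAJ_{k+1}$ then $\TC=\MAJ_k$, as one sees by repeatedly replacing the bottom $k+1$ layers of a circuit. If this happens for no $k$, the $\TC$ hierarchy is \emph{infinite}. The class $\ACC$ consists of the functions with constant-depth, polynomial-size circuits of AND, OR, NOT and $\mathrm{MOD}_m$ gates, for some fixed $m$. All classes are nonuniform. A circuit with polynomially many outputs is regarded as one function that also receives the index of the output, so a class inclusion gives one size bound for all the outputs.

\textbf{Regular pairs.}
We adopt the assumptions of \citet{vs}. A pair $(\mu,f)$ of a distribution and a function on $\R^d$ is \emph{regular} if the following two conditions hold.
\begin{itemize}
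\item For every $\epsilon=1/\poly(d)$, clipping $f$ to some interval $[-B,B]$ with $B=\poly(d)$ changes it by at most $\epsilon$ in $L_2(\mu)$.
\item Either $\mu$ is supported on a \emph{polynomial grid} $\{j/q: j\in\mathbb{Z},\,|j|\le Rq\}^d$ with $q,R=\poly(d)$, or $\mu$ has a density with the following property. For every $\epsilon=1/\poly(d)$ there is $M=\poly(d)$ such that $x\in[-M,M]^d$ with probability at least $1-\epsilon$, and for each $i$, with probability at least $1-\epsilon$ the conditional density of $x_i$ given the other coordinates is everywhere at most $M$.
\end{itemize}

\textbf{Approximation.}
We say that $f$ is \emph{approximable at depth $k$} if for every $\epsilon=1/\poly(d)$ some depth-$k$ network $N$ of width $\poly(d)$ satisfies $\|N-f\|\le\epsilon$. If $N$ can be taken light, $f$ is \emph{lightly approximable at depth $k$}. As with separations of circuit classes, the negations of these statements assert hardness for infinitely many $d$.

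\section{Results}\label{sec:results}

\subsection{A converse to the barrier}

We first define the explicit functions. Let $p$ be an odd prime and identify $\F_p$ with $\{0,\dots,p-1\}$. The \emph{pointer function} $A_k$ maps $(p^2+p)^k$ elements of $\F_p$ to $\F_p$. The function $A_0$ is the identity. To evaluate $A_k$, split the input into blocks $z_{v,j}$ with $v\in\F_p\cup\{*\}$ and $j\in[p]$, and set
\[
c_v=\sum_{j\in[p]}A_{k-1}(z_{v,j})\bmod p~,\qquad A_k(z)=c_{c_*}~.
\]
So one of the $p+1$ sums points to another, which is the output. Let $F_k(z)$ be $1$ if $1\le A_k(z)<p/2$, be $-1$ if $A_k(z)>p/2$, and be $0$ if $A_k(z)=0$. In dimension $d$ we take the largest prime $p$ with $(p^2+p)^k\le d$ and ignore the unused coordinates. We always consider $F_k$ under the uniform distribution on $\{0,\dots,p-1\}^d$, where $\|F_k\|^2=1-1/p$.

\begin{theorem}\label{thm:main}
Let $k\ge2$. The function $F_k$ is computed exactly by a light network of depth $k+1$. Moreover:
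\begin{enumerate}
\item If $\MAJ_k\ne\MAJ_{k+1}$, then both of the following hold.
\begin{enumerate}
\item For every constant $C$ there are infinitely many $d$ for which every depth-$k$ network $N$ with width, weights and biases bounded by $d^C$ satisfies $\|N-F_k\|^2\ge\|F_k\|^2-d^{-C}$.
\item Under $\cU$, some $1$-Lipschitz $f:[-1,1]^d\to[-1,1]$ is lightly approximable at depth $k+1$ but not at depth $k$.
\end{enumerate}
\item If $\MAJ_k=\MAJ_{k+1}$, then for every regular pair $(\mu,f)$ such that $f$ is approximable at some constant depth, $f$ is lightly approximable at depth $k+1$.
\end{enumerate}
\end{theorem}

The next theorem places no restriction on the weights.

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The $\TC$ hierarchy is infinite.
\item[(ii)] For infinitely many $k$ there is a regular pair whose function is approximable at some constant depth but not at depth $k$.
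\item[(iii)] For every $k\ge2$ there is a $1$-Lipschitz $f:[-1,1]^d\to[-1,1]$ that, under $\cU$, is approximable at depth $k+1$ but not at depth $k$.
\end{enumerate}
\end{theorem}

The implication (ii)$\Rightarrow$(i) is due to \citet{vs}. The new direction is (i)$\Rightarrow$(iii).

\begin{remark}[A stronger barrier]
By Theorem~\ref{thm:main}, a regular separation between depth $k\ge3$ and a larger constant depth gives $\TC\ne\MAJ_{k-1}$, even if it is proved only against light networks. This implies that some function in $\TC$ has no polynomial-size threshold circuits of depth $k-2$ with arbitrary weights, since such circuits lie in $\MAJ_{k-1}$ \citep{ghr}. In particular, a lower bound against light networks of depth $4$ already solves an open problem. The natural-proof barrier for $\MAJ_4$ \citep{rr,kl} now applies from network depth $5$, rather than $6$.
\end{remark}

\subsection{An unconditional hierarchy}

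\begin{theorem}\label{thm:uncond}
For every $k\ge2$ there is a constant $C_k$ such that the following holds for all large $d$. There is a $1$-Lipschitz function $f:[-1,1]^d\to[0,1]$, computed by a network of depth $k+1$, width at most $d$ and weights in $[-2,2]$, such that for $d\le s\le2^{d^{1/5}}$ every depth-$k$ network $N$ of width at most $s$, with arbitrary weights, satisfies
\[
\E_{x\sim\cU}\,(N(x)-f(x))^2\ \ge\ \exp\left(-C_k\frac{\log^2s}{\log d}\right)~.
\]
\end{theorem}

\begin{remark}[The order of quantifiers]
Width $d^a$ forces squared error at least $d^{-C_ka^2}$. So for every polynomial width, some inverse-polynomial accuracy is out of reach. Statement (iii) of Theorem~\ref{thm:equiv} asks for one inverse-polynomial accuracy that is out of reach for every polynomial width. By that theorem, obtaining a hierarchy with the quantifiers in this second order is exactly as hard as proving that the $\TC$ hierarchy is infinite.
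\end{remark}

\subsection{Barriers at depth three}

Part 2 of Theorem~\ref{thm:main} says nothing about networks of depth $3$, because $\MAJ_2\ne\MAJ_3$ is known. Other open problems take its place.

\begin{theorem}\label{thm:three}
Let $(\mu,f)$ be a regular pair such that $f$ is approximable at some constant depth.
\begin{enumerate}
\item If $f$ is not approximable at depth $3$, then some function in $\TC$ is not within $1/3$, pointwise, of any real linear combination of polynomially many threshold gates.
\item If for some $\epsilon=1/\poly(d)$ no depth-$3$ network with width and weights at most $2^{\polylog(d)}$ is within $\epsilon$ of $f$ in $L_2(\mu)$, then Majority is not in $\ACC$.
\end{enumerate}
\end{theorem}

\begin{remark}[Status of the two conclusions]
Whether Majority is in $\ACC$ is a well-known open problem. Lower bounds as in part 1 are known for nondeterministic quasi-polynomial time \citep{cw}, and we know of none for a function in $\mathsf{P}$. The recent exponential bounds of \citet{tomar}, which assume a theorem on the asymptotic spectrum of tensors, concern exact linear combinations.
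\end{remark}

\section{Proof ideas}\label{sec:ideas}

\subsection{A converse to the barrier}

Let $g$ be computed by a threshold circuit of depth $k$ with small weights. We map its input $u$ to a random point $R(u)$ that is \emph{exactly uniform} among the points where $A_k$ takes the value $g(u)$. Each coordinate of $R(u)$ depends on a single bit of $u$.

For one gate $\varphi(S)$, where $S$ is a sum, the encoding reveals a shifted sum $S+\rho$ and a table with $p$ entries. The entry at position $S+\rho$ is $\varphi(S)$ and all other entries are random. Every revealed value is affine in $S$. It can therefore be split into random shares, each a function of one input of the gate, and the shares are encoded recursively. The decoder does not depend on the circuit: it is $A_k$.

Now suppose that a network has a small advantage on $F_k$. Its expected value on the encoding of $u$ depends only on $g(u)$, and it differs between the two cases. An average over polynomially many encodings thus approximates $g$ on \emph{every} input. This costs no depth, since a function of one bit is affine and an average is linear. Applied to networks, the argument gives the converse. Applied to the linear form inside the top gate of a circuit, it removes that gate, which gives the stronger barrier.

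\subsection{An unconditional hierarchy}

Suppose that a positively homogeneous function $\Phi$ is hard for depth $j$. It is then equally hard, relative to its scale, in every neighborhood of the origin. We spend one layer to move the origin to a point $c(y)$ that depends on new variables $y$. The graph of $c$ is curved enough that each hyperplane passes near only a tiny part of it. For a typical $y$, the first layer of a competing network is therefore affine near $c(y)$, and is wasted there. Against width $s$ we need only $O(\log s/\log d)$ variables. For polynomial $s$ this is a constant, so the neighborhoods have inverse-polynomial volume.

\subsection{Barriers at depth three}

The first hidden layer is needed to round the input, but it can do more at the same time. A product of $r$ rounded bits is close to a trigonometric polynomial, and each term of that polynomial is a function of one linear form. So one hidden layer of quasi-polynomial size can evaluate polynomials of polylogarithmic degree in the bits, and the second can apply arbitrary functions to their values. By the theorem of \citet{yao} and \citet{bt}, this suffices for all of $\ACC$.

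\section{Proofs}\label{sec:proofs}

\subsection{Moving between networks and circuits}

The first lemma collects what we use from \citet[Lemmas 5.1, 5.5 and 5.7--5.9, and the proofs of Theorems 3.1 and 3.2]{vs}.

\begin{lemma}[Vardi and Shamir]\label{lem:vs}
Let $\epsilon=1/\poly(d)$.
\begin{enumerate}
\item Let $N$ be a network of depth $k$, polynomial width and arbitrary weights, let $B=\poly(d)$, and fix a polynomial grid. There is a threshold circuit of depth $3k+1$ with polynomial size and weights that reads the binary representation of a grid point $x$, such that a fixed affine combination of its outputs, with polynomially bounded coefficients, is always within $\epsilon$ of $N(x)$ clipped to $[-B,B]$.
\item Let $(\mu,f)$ be regular and let $f$ be approximable at some constant depth. There are a map $\beta:\R^d\to\{0,1\}^{\poly(d)}$, a $\TC$ circuit with outputs $T_1,\dots,T_m$, and polynomially bounded reals $a_0,\dots,a_m$, such that
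\[
\Big\|f-a_0-\sum_{i\in[m]}a_iT_i\circ\beta\Big\|\le\epsilon~.
\]
Each coordinate of $\beta$ is a step function of a single $x_l$, with polynomially many jumps, that vanishes for $|x_l|>\poly(d)$. For every $\delta=1/\poly(d)$, replacing the jumps by linear ramps of a suitable length $1/\poly(d)$ gives a map $\hat\beta$ with $\Pr_\mu(\hat\beta\ne\beta)\le\delta$.
\end{enumerate}
\end{lemma}

Here $\beta(x)$ lists the bits of the rounded coordinates of $x$. The map $\hat\beta$ has coordinates in $[0,1]$ and is computed by a light network with one hidden layer. Shorter ramps make $\Pr_\mu(\hat\beta\ne\beta)$ as small as we like without changing the width: for a density this probability tends to zero, and on a grid it is eventually zero.

\begin{lemma}\label{lem:assemble}
Let $j\ge1$. Suppose that for every $\eta=1/\poly(n)$, every function in $\TC$ is pointwise within $\eta$ of an affine combination of polynomially many depth-$j$ threshold circuits of polynomial size. If $(\mu,f)$ is regular and $f$ is approximable at some constant depth, then $f$ is approximable at depth $j+2$. If the weights and coefficients in the assumption are polynomially bounded, then $f$ is lightly approximable at that depth.
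\end{lemma}

\begin{proof}
Apply part 2 of Lemma~\ref{lem:vs}, and approximate each $T_i$ within $\epsilon/(1+\sum_i|a_i|)$. This gives an affine combination $H$ of depth-$j$ circuits with $\|f-H\circ\beta\|\le2\epsilon$. Let $M$ be the sum of the absolute values of its coefficients. Replace each gate $\one[z>0]$ by $[z]_+-[z-1]_+$, which agrees with it on integers and always lies in $[0,1]$. The resulting network $\hat H$ has $j$ hidden layers, equals $H$ on Boolean inputs, and satisfies $|\hat H|\le M$ everywhere. Choose $\hat\beta$ with $\delta=(\epsilon/2M)^2$. Then $\hat H\circ\hat\beta$ has depth $j+2$ and is within $3\epsilon$ of $f$. Under the additional assumption $M=\poly(d)$, so this network is light.
\end{proof}

The opposite simulation is standard; compare \citet{mss}.

\begin{lemma}\label{lem:stair}
If $N$ is a light network of depth $k$ and $|N(u)|\ge1/4$ for all $u\in\{0,1\}^n$, then $\one[N>0]$ is in $\MAJ_k$.
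\end{lemma}

\begin{proof}
All pre-activations of $N$ are bounded by an integer $M=\poly(n)$. For an integer $Q$, round all weights and biases to multiples of $1/Q$, and replace $[z]_+$ by
\[
\frac1Q\sum_{l=1}^{(M+1)Q}\one[z>l/Q]~,
\]
which is within $1/Q$ of $[z]_+$ for $z\le M+1$. The ReLU is $1$-Lipschitz, so by induction over the layers each pre-activation changes by at most $\poly(n)/Q$, where the polynomial does not depend on $Q$. For a large enough $Q=\poly(n)$ all changes are below $1/4$, and the sign of the output is preserved. Multiplying the weights of each gate by $Q^2$ makes them integers.
\end{proof}

The next lemma turns any separation under $\cU$ into one between adjacent depths.

\begin{lemma}\label{lem:adjacent}
Let $k\ge2$, and let $G$ be computed by a light network of constant depth. If $G$ is not approximable at depth $k$ under $\cU$, then some $1$-Lipschitz $f:[-1,1]^d\to[-1,1]$ is approximable at depth $k+1$ but not at depth $k$. The same holds with ``lightly approximable'' throughout.
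\end{lemma}

\begin{proof}
For a pre-activation $h$ of the network for $G$, let $s_a(h)$ be the least width of a depth-$k$ network within $d^{-a}$ of $h$. In the light case, let it be the least common bound on the width, weights and biases. Call a layer \emph{good} if for every constant $a$ the maximum of $s_a(h)$ over the layer is polynomially bounded in $d$. The first layer is good, since its pre-activations are affine. The output layer is not good.

Consider the first layer that is not good, and a constant $a$ witnessing this. For each $d$ choose $h$ in this layer maximizing $s_a(h)$. Then $h$ is not (lightly) approximable at depth $k$. On the other hand, $h=b+\sum_iw_i[h_i]_+$, where the $h_i$ belong to a good layer and $\sum_i|w_i|\le\poly(d)$. Replacing each $h_i$ by a depth-$k$ network within $\epsilon/(1+\sum_i|w_i|)$ of it gives a (light) network of depth $k+1$ within $\epsilon$ of $h$. Finally, $h$ is polynomially bounded on the cube and has a polynomial Lipschitz constant. Dividing it by a polynomial gives $f$, and affects neither conclusion.
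\end{proof}

\subsection{The pointer functions}

All fibers of $A_k$ have the same size. Indeed, for a uniform input the values $A_{k-1}(z_{v,j})$ are independent and, by induction, uniform. Hence the vector $(c_v)_v$ is uniform, and so is $c_{c_*}$. In particular $\Pr(F_k=1)=\Pr(F_k=-1)=(p-1)/2p$. For a real function $H$ on the grid, define
\[
\gap(H)=\E[H\mid F_k=1]-\E[H\mid F_k=-1]~.
\]
Then
\begin{equation}\label{eq:gap}
\|F_k\|^2-\|H-F_k\|^2\ \le\ 2\,\E[HF_k]\ =\ (1-1/p)\gap(H)~.
\end{equation}

\begin{lemma}\label{lem:upper}
For $k\ge1$, the function $F_k$ is computed by a light network of depth $k+1$ whose output lies in $[-p,p]$ on all of $\R^d$. As a function of the binary representation of the input, $\one[F_k=1]$ is in $\TC$.
\end{lemma}

\begin{proof}
Let $C_v=\sum_jA_{k-1}(z_{v,j})$, summed over the integers, so that $0\le C_v<p^2$. For every function $\psi$ on $\F_p$,
\[
\psi(A_k(z))=\sum_{v\in\F_p}\one[C_*\equiv v\ (\mathrm{mod}\ p)]\cdot\psi(C_v\bmod p)~.
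\]
The $v$-th summand is a function of the single integer $p^2C_*+C_v\in[0,p^4)$. Interpolate it linearly, and extend it by constants outside this range. This takes $O(p^4)$ ReLUs with polynomial weights. So each level of the recursion costs one hidden layer. We take $\psi$ to be the identity at the inner levels, and the map defining $F_k$ at the last level, where each of the $p$ summands then lies in $[-1,1]$. For the second claim, note that any Boolean function of a sum of bits with polynomial integer weights has a polynomial-size threshold circuit of depth $2$, and apply this to the bits of each $c_v$ and of each pointer value.
\end{proof}

We now come to the encoding. A \emph{$p$-formula of depth $0$} is a function $\{0,1\}^n\to\F_p$ that depends on at most one coordinate. A \emph{$p$-formula of depth $k$} is a function $\varphi(g_1+\dots+g_p)$, where $\varphi:\F_p\to\F_p$ is arbitrary and the $g_j$ are $p$-formulas of depth $k-1$. Applying any map $\F_p\to\F_p$ to a formula gives a formula of the same depth.

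Consider a depth-$k$ threshold circuit in which the absolute values of the weights of each gate sum to less than $p/2$. It computes a $p$-formula of depth $k$, because each gate has fewer than $p$ nonzero weights and its weighted sum is determined by its residue modulo $p$.

A \emph{projection} is a map from $\{0,1\}^n$ to a power of $\F_p$ in which each output coordinate depends on at most one input bit.

\begin{lemma}\label{lem:encode}
For every $p$-formula $g$ of depth $k$ there is a random projection $R$ such that, for every $u\in\{0,1\}^n$, the point $R(u)$ is uniformly distributed on $A_k^{-1}(g(u))$.
\end{lemma}

\begin{proof}
For $k=0$ take $R=g$. For $k\ge1$ write $g=\varphi(S)$ with $S=g_1+\dots+g_p$. All arithmetic is in $\F_p$. Draw $\rho$ and $(a_v)_{v\in\F_p}$ independently and uniformly, and set
\[
c_*=S+\rho~,\qquad c_v=\varphi(v-\rho)+a_v\,(S+\rho-v)\quad\text{for }v\in\F_p~.
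\]
Fix $u$. Then $c_*$ is uniform. Given $\rho$, the entry with $v=c_*$ equals $\varphi(S)=g(u)$. In every other entry $a_v$ has a nonzero coefficient, so these entries are independent and uniform. Hence $c$ is uniform on the set of vectors with $c_{c_*}=g(u)$.

For each $v\in\F_p\cup\{*\}$ we have $c_v=\alpha_vS+\alpha'_v$, where $\alpha_v,\alpha'_v$ depend on the random choices but not on $u$. Independently for each $v$, draw $r_{v,1},\dots,r_{v,p}$ uniformly subject to $\sum_jr_{v,j}=\alpha'_v$, and put
\[
y_{v,j}(u)=\alpha_v\,g_j(u)+r_{v,j}~.
\]
For fixed $u$, $\rho$ and $(a_v)$, the array $y(u)$ is uniform among the arrays with row sums $c$. Every $c$ has the same number of such arrays. So $y(u)$ is uniform among the arrays whose row sums satisfy $c_{c_*}=g(u)$.

For each outcome of the choices made so far, $y_{v,j}$ is a $p$-formula of depth $k-1$. Let the block $z_{v,j}$ be its encoding given by the induction hypothesis, using independent randomness for different blocks. The resulting map $R$ is a projection. Given $y(u)$, the blocks are independent and uniform on the fibers $A_{k-1}^{-1}(y_{v,j}(u))$. These fibers all have the same size, so $R(u)$ is uniform on $A_k^{-1}(g(u))$.
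\end{proof}

\begin{lemma}\label{lem:sample}
Let $d=(p^2+p)^k$, and let $H:\F_p^d\to[-M,M]$ satisfy $\gap(H)\ge\gamma>0$. Let $g:\{0,1\}^n\to\{0,1\}$ be a $p$-formula of depth $k$, and let $0<\eta<1$. There are projections $R_1,\dots,R_t$ with $t=O(nM^2/(\gamma\eta)^2)$, and a number $b$ with $|b|\le M$, such that
\[
\left|\,g(u)-\frac{1}{\gap(H)}\Big(\frac1t\sum_{l\in[t]}H(R_l(u))-b\Big)\right|\le\eta\qquad\text{for all }u\in\{0,1\}^n~.
\]
\end{lemma}

\begin{proof}
Draw $a$ uniformly from $\{1,\dots,(p-1)/2\}$, and let $R$ encode the formula $a(2g-1)$ as in Lemma~\ref{lem:encode}. Then $R(u)$ is uniform on $\{F_k=1\}$ if $g(u)=1$, and uniform on $\{F_k=-1\}$ if $g(u)=0$. With $b=\E[H\mid F_k=-1]$ we get
\[
\E\,H(R(u))=b+\gap(H)\,g(u)~.
\]
By Hoeffding's inequality, the average of $t$ independent copies deviates from this value by more than $\gamma\eta$ with probability at most $2\exp(-t\gamma^2\eta^2/2M^2)$. For the stated $t$ this is less than $2^{-n}$, and a union bound over $u$ finishes the proof.
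\end{proof}

Composing with a projection costs no depth. Each coordinate of $R_l(u)$ is an affine function of $u$ with coefficients of magnitude at most $p$, so it can be absorbed into the first layer of a network. Each bit of that coordinate is a constant, an input bit or a negated input bit, so it can be absorbed into the first layer of a circuit. Whenever we apply Lemma~\ref{lem:sample} to a function in $\MAJ_k$, we choose a prime $p=\poly(n)$ large enough to make it a $p$-formula of depth $k$. Then $d=\poly(n)$.

The last lemma transfers $F_k$ from the grid to the solid cube.

\begin{lemma}\label{lem:cube}
There is a function $G_k$, computed by a light network of depth $k+2$, with the following property. If a network $N$ satisfies $\|N-G_k\|\le1/10$ under $\cU$, then some network $N'$ of the same depth and width satisfies $\|N'-F_k\|\le1/2$ on the grid. If $N$ is light, so is $N'$.
\end{lemma}

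\begin{proof}
For $x\sim\cU$ write $p(x_i+1)/2=z_i+e_i$, with $z_i$ an integer and $e_i\in[0,1)$. Then $z$ is uniform on the grid and independent of $e$. One light hidden layer computes each $z_i$ correctly except with probability $1/(pd)^2$. Let $G_k$ be its composition with the network of Lemma~\ref{lem:upper}. Then
\[
\E\,(G_k(x)-F_k(z))^2\le(p+1)^2\cdot d/(pd)^2\le2/d~.
\]
So for large $d$ we have $\E\,(N(x)-F_k(z))^2\le1/4$, and this bound holds for some fixed value of $e$. Once $e$ is fixed, $x$ is an affine function of $z$. Substituting it into $N$ gives $N'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound for $F_k$ is Lemma~\ref{lem:upper}.

\textbf{Part 1(a).}
Suppose that the conclusion fails for some $C$. By \eqref{eq:gap}, for all large $d$ there is then a light depth-$k$ network $N$ with $\gap(N)\ge d^{-C}$. Being light, $N$ is polynomially bounded on the grid. By Lemma~\ref{lem:sample}, every function in $\MAJ_k$ is within any prescribed $\eta=1/\poly(n)$ of a light depth-$k$ network, on all Boolean inputs.

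Let $g\in\MAJ_{k+1}$, and write $g=\one[w_0+\sum_jw_jg_j>0]$, where the $g_j$ are the outputs of the first $k$ layers. Approximate each $g_j$ by a light depth-$k$ network $N_j$, with $\eta\sum_j|w_j|\le1/4$. Then $w_0-\frac12+\sum_jw_jN_j$ is a light network of depth $k$. It is at least $1/4$ where $g=1$ and at most $-1/4$ where $g=0$. By Lemma~\ref{lem:stair}, $g\in\MAJ_k$. Hence $\MAJ_k=\MAJ_{k+1}$, contrary to the assumption.

\textbf{Part 1(b).}
If $G_k$ were lightly approximable at depth $k$, Lemma~\ref{lem:cube} would give light depth-$k$ networks with $\|N'-F_k\|^2\le1/4$ for all large $d$. This contradicts part 1(a), since $\|F_k\|^2\ge2/3$. Now apply Lemma~\ref{lem:adjacent} to $G_k$.

\textbf{Part 2.}
Here $\TC=\MAJ_k$. Fix any constant $K\ge1$. By Lemma~\ref{lem:upper}, $\one[F_K=1]$ has a depth-$k$ threshold circuit of polynomial size and weights. Write its top gate as $\one[H>0]$. Then $H$ is an integer affine combination of circuits of depth $k-1$, and $|H|\le\poly(d)$. We have $H\ge1$ where $F_K=1$ and $H\le0$ where $F_K=-1$, so its gap with respect to $F_K$ is at least $1$.

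By Lemma~\ref{lem:sample}, every function in $\MAJ_K$ is pointwise within any $1/\poly(n)$ of an affine combination of polynomially many circuits of depth $k-1$, with polynomial size, weights and coefficients. Since $K$ was arbitrary, Lemma~\ref{lem:assemble} applies with $j=k-1$.\qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

A bounded function together with $\cU$ is a regular pair, so (iii) implies (ii). By part 2 of Theorem~\ref{thm:main}, (ii) implies (i).

Assume (i), fix $k\ge2$, and put $K=3k+3$. By Lemma~\ref{lem:adjacent} it suffices to show that $G_K$ is not approximable at depth $k$. Suppose that it is. Lemma~\ref{lem:cube} gives depth-$k$ networks $N'$ of polynomial width with $\|N'-F_K\|\le1/2$. Clipping $N'$ to $[-1,1]$ does not increase this error. By part 1 of Lemma~\ref{lem:vs}, there is an affine combination $H$ of circuits of depth $3k+1$, with polynomial size, weights and coefficients, such that $|H|\le1.1$ and $\|H-F_K\|\le0.6$. By \eqref{eq:gap}, the gap of $H$ with respect to $F_K$ is at least $2/3-0.36>0.3$.

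Lemma~\ref{lem:sample} now shows that every $g\in\MAJ_K$ is pointwise within $1/4$ of an affine combination of the same kind. Round the coefficients to inverse-polynomial precision, clear denominators, and use one more gate to compare the combination with $1/2$. This shows $g\in\MAJ_{3k+2}$. Thus $\MAJ_{3k+2}=\MAJ_{3k+3}$, contradicting (i).\qed

\subsection{Proof of Theorem~\ref{thm:uncond}}

\textbf{The construction.}
Let $L=\lfloor\sqrt d\rfloor$ and $n_0=\lfloor d^{1/5}\rfloor$. Fix $n\in[n_0]$ and put $m_j=1+(j-1)(n+1)$. For large $d$ we have $m_j\le\sqrt L$ for all $j\le k$. Given $m$, define $v_l=(l/L,(l/L)^2,\dots,(l/L)^m)$ for $0\le l\le L$, and
\[
\Gamma_m(y,r)=\sum_{l=1}^L(v_l-v_{l-1})\Big[y-\frac{(l-1)r}{L}\Big]_+\in\R^m\qquad(y,r\in\R)~.
\]
For $r>0$, its derivative in $y$ equals $v_l$ on the interval $((l-1)r/L,\,lr/L)$. In each coordinate the coefficients $v_l-v_{l-1}$ are nonnegative and sum to $1$. Hence $\Gamma_m$ is $2$-Lipschitz for the $\ell_\infty$ norms, and it lies in $[0,1]^m$ when $0\le y\le r\le1$. Define $\Phi_j:\R^{m_j}\to\R$ by $\Phi_1(t)=[t]_+$ and
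\[
\Phi_{j+1}(t,y,r)=\Phi_j\Big(t-\frac1{2n}\sum_{i\in[n]}\Gamma_{m_j}(y_i,r)\Big)~,\qquad t\in\R^{m_j},\ y\in\R^n,\ r\in\R~.
\]
By induction, $\Phi_j$ is nonnegative, positively homogeneous, and $2^{j-1}$-Lipschitz for the $\ell_\infty$ norm. It is computed with $j$ hidden layers of width at most $2m_j+nL$, where $t$ is carried through a layer as $[t]_+-[-t]_+$. All weights lie in $[-2,2]$.

\begin{lemma}\label{lem:peel}
Suppose that $L^{n/2}\ge4s$. Let $e_j$ be the infimum of $\E\,(N-\Phi_j)^2$ over depth-$j$ networks $N$ of width at most $s$, under the uniform distribution on $[-1,1]^{m_j}$. Then $e_1=1/48$, and for $j<k$ and $m=m_j$,
\[
e_{j+1}\ge\tfrac12\,4^{-(n+1)}\,\delta^{m+2}\,e_j~,\qquad\text{where}\quad\delta=\frac{\tau}{32mnLs}~,\quad\tau=\frac1{(m+1)(2L)^m}~.
\]
\end{lemma}

\begin{proof}
Networks of depth $1$ are affine and $[t]_+=t/2+|t|/2$. So $e_1$ is the variance of $|t|/2$, which is $1/48$.

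Let $N$ have depth $j+1$ and width at most $s$. Fix $r\in[1/2,1]$, let $y$ be uniform on $[0,r]^n$, and put
\[
c(y)=\frac1{2n}\sum_{i\in[n]}\Gamma_m(y_i,r)~,\qquad Q_y=c(y)+[-\delta,\delta]^m\subseteq[-1,1]^m~.
\]
Consider a neuron of the first layer, with pre-activation $\langle w,t\rangle+\langle w',y\rangle+b$, where $b$ absorbs the dependence on $r$. We claim that its output is an affine function of $t\in Q_y$, except with probability $1/(2s)$ over $y$.

This is clear if $w=0$. Otherwise we may rescale so that $\|w\|_\infty=1$. The pre-activation can change sign on $Q_y$ only if $|\lambda(y)|\le m\delta$, where $\lambda(y)=\langle w,c(y)\rangle+\langle w',y\rangle+b$. Divide $[0,r]^n$ into $L^n$ equal cubical cells, indexed by $(l_1,\dots,l_n)\in[L]^n$. On each cell $\lambda$ is affine, with
\[
\frac{\partial\lambda}{\partial y_i}=\frac{q_i(l_i/L)}{2n}~,\qquad q_i(\xi)=2nw'_i+\sum_{a\in[m]}w_a\xi^a~.
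\]
There are at most $m$ values $l\in[L]$ with $|q_i(l/L)|<\tau$. Indeed, the Lagrange basis polynomials for any $m+1$ of the points $l/L$ have coefficients of magnitude at most $(2L)^m$. So $m+1$ such values would make every coefficient of $q_i$ smaller than $(m+1)(2L)^m\tau=1$ in magnitude, whereas $\|w\|_\infty=1$.

Therefore, except with probability $(m/L)^n\le L^{-n/2}\le1/(4s)$, the cell of $y$ has a direction $i$ with $|\partial\lambda/\partial y_i|\ge\tau/2n$. Condition on such a cell and on the other coordinates of $y$. Then $y_i$ is uniform on an interval of length at least $1/(2L)$, so $|\lambda(y)|\le m\delta$ has probability at most $8mnL\delta/\tau=1/(4s)$. This proves the claim.

By a union bound, with probability at least $1/2$ the whole first layer is affine on $Q_y$, and can be merged into the next layer. For such $y$, the function $u\mapsto N(c(y)+\delta u,y,r)/\delta$ agrees on $[-1,1]^m$ with a depth-$j$ network of width at most $s$. By homogeneity, $\Phi_{j+1}(c(y)+\delta u,y,r)/\delta=\Phi_j(u)$. So the mean squared error of $N$ over $t\in Q_y$ is at least $\delta^2e_j$. Finally, under the uniform distribution on $[-1,1]^{m_{j+1}}$, the event that $r\ge1/2$ and $y\in[0,r]^n$ has probability at least $4^{-(n+1)}$, and given $(y,r)$ the event $t\in Q_y$ has probability $\delta^m$.
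\end{proof}

\textbf{One function for all widths.}
Write $\Phi_k^{(n)}$ for the function built with parameter $n$, and let
\[
f=\frac1{2^kn_0}\sum_{n\in[n_0]}\Phi_k^{(n)}~,
\]
where the summands act on disjoint sets of coordinates. They use at most $n_0\sqrt L\le d$ coordinates, and the total width is at most $n_0(2\sqrt L+n_0L)\le d$ for large $d$. The function $f$ has depth $k+1$, is $1$-Lipschitz, and maps the cube into $[0,1]$.

Given $s$, take $n=\lceil2\log(4s)/\log L\rceil$. For $d\le s\le2^{d^{1/5}}$ and large $d$, we have $n\le n_0$ and $n=O(\log s/\log d)$. In Lemma~\ref{lem:peel} we then have $m=O_k(n)$ and $\log(1/\delta)=O_k(n\log d)$. Hence
\[
\log(1/e_k)=O_k(n^2\log d)=O_k(\log^2s/\log d)~.
\]
Fix all the coordinates that $\Phi_k^{(n)}$ does not use. The other summands become constants, which can be absorbed into the output bias of $N$. So for every such fixing, the mean squared error of $N$ is at least $e_k/(2^kn_0)^2$. Averaging over the fixed coordinates proves the theorem.\qed

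\subsection{Proof of Theorem~\ref{thm:three}}

\textbf{Part 1.}
Suppose that every function in $\TC$ is pointwise within $1/3$ of a linear combination of polynomially many threshold gates. For a constant $K\ge1$, let $H$ be such a combination for $\one[F_K=1]$. Then $|H|\le4/3$, and the gap of $H$ with respect to $F_K$ is at least $1/3$. By Lemma~\ref{lem:sample}, every function in $\MAJ_K$ is pointwise within any $1/\poly(n)$ of an affine combination of polynomially many threshold gates. Lemma~\ref{lem:assemble} with $j=1$ shows that $f$ is approximable at depth $3$.

\textbf{Part 2.}
Suppose that Majority is in $\ACC$. Substituting its circuit for every gate gives $\TC\subseteq\ACC$. Fix $\epsilon=1/\poly(d)$, and take $\beta$, $T_i$ and $a_i$ from part 2 of Lemma~\ref{lem:vs}.

By the theorem of \citet{yao} and \citet{bt}, every function in $\ACC$ has the form $\varphi(P(u))$, where $\varphi:\mathbb{Z}\to\{0,1\}$ and $P$ is an integer polynomial of polylogarithmic degree whose coefficients have a quasi-polynomial sum of absolute values. So $T_i=\varphi_i\circ P_i$, with degrees at most $r=\polylog(d)$ and coefficient sums at most $W=2^{\polylog(d)}$.

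Put $M=1+\sum_i|a_i|$ and $\delta=(\epsilon/M)^2/2$, and take the corresponding map $\hat\beta$. Choose $R=\poly(d)$, $R\ge1$, such that each coordinate of $\hat\beta$, viewed as a function of one variable, vanishes outside $(-R,R)$, and such that $\Pr_\mu(x\notin[-R,R]^d)\le\delta$.

\emph{The first hidden layer.}
Extend each coordinate of $\hat\beta$ from $[-R,R]$ with period $2R$. The extension has values in $[0,1]$ and is $\poly(d)$-Lipschitz. Its Fej\'er mean of order $D$ has values in $[0,1]$, has Fourier coefficients of modulus at most $1$, and is within $\poly(d)\log D/D$ of it everywhere. Choose $D=2^{\polylog(d)}$ so that this error is at most $1/(6rW)$, and let $\tilde\beta$ be the vector of these means. A product of at most $r$ numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Hence
\[
|P_i(\tilde\beta(x))-P_i(\hat\beta(x))|\le1/6\qquad\text{for }x\in[-R,R]^d~.
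\]
Expanding the products writes $P_i\circ\tilde\beta$ as a sum of at most $W(2D+1)^r=2^{\polylog(d)}$ terms $\alpha\cos(\langle w,x\rangle+b)$, with $|\alpha|\le W$, $|b|\le\pi$ and $\|w\|_1\le\pi rD/R$. On $[-R,R]^d$ the argument of each cosine ranges over an interval of length at most $2\pi rD$. Replace each cosine by a piecewise-linear interpolant on that interval. Quasi-polynomially many pieces make the total error at most $1/6$. We obtain networks $h_i$ with one hidden layer and quasi-polynomial width and weights, such that $|h_i-P_i\circ\hat\beta|\le1/3$ on $[-R,R]^d$.

\emph{The second hidden layer.}
Let $\hat\varphi_i:\R\to[0,1]$ be continuous and piecewise linear, with $O(W)$ pieces and slopes at most $3$ in magnitude, and equal to $\varphi_i(l)$ on $[l-\frac13,l+\frac13]$ for every integer $|l|\le W$. Then
\[
N=a_0+\sum_{i\in[m]}a_i\,\hat\varphi_i\circ h_i
\]
is a network of depth $3$ with quasi-polynomial width and weights. It equals $a_0+\sum_ia_iT_i\circ\beta$ whenever $x\in[-R,R]^d$ and $\hat\beta(x)=\beta(x)$. The remaining event has probability at most $2\delta$, and on it the two functions differ by at most $M$. Thus $\|N-f\|\le\epsilon+M\sqrt{2\delta}=2\epsilon$. Since $\epsilon=1/\poly(d)$ was arbitrary, this contradicts the assumption of part 2.\qed

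\end{document}
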